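\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{A Polynomial Approach to Nearly Bayes-Optimal Inference\\ in Finite Multivariate Gamma Convolutions}
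\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=SZ$, where $S$ is any $d\times n$ matrix and $Z$ has independent Gamma coordinates whose shapes lie in a fixed compact subinterval of $(0,\infty)$. We prove that the posterior mean of $Z$, and the likelihood scores for the shapes and scales, are within total mean squared error $\eps d$ of polynomials in $X$ whose degree does not depend on $d$, $n$ or $S$. For fixed $\eps$, these polynomials are computed from the parameters in polynomial time, through the Stein identity of the model. In contrast, for every fixed shape below one and small $\eps$, reaching this accuracy for the shape scores at a prescribed point is NP-hard. The proof rests on an analytic continuation made possible by self-decomposability.
\end{abstract}

% =====================================================================
\section*{Introduction}
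% =====================================================================

A Multivariate Generalized Gamma Convolution (MGGC) with finitely many atoms is a factor model $X=SZ$, in which $d$ observed risks are driven by $n$ independent Gamma factors. Its density is an integral over a polyhedron of dimension $n-d$, and the available estimation procedures avoid the likelihood \citep{LavernyEtAl2021,Laverny2022}. Recently, \citet{GoninEtAl2026} replaced it by a Stein operator which is explicit in the parameters. Their work raises a question: in high dimension, how much of what the likelihood achieves can be achieved in polynomial time from this operator alone? The same question arises for the recovery of the factors from an observed loss. When some shapes are below one, the posterior need not be log-concave. For other priors of this kind, there are ranges of parameters in which no efficient method is known to approach the Bayes risk.

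We show that, for Gamma factors with shapes in a fixed interval $[a,b]\subset(0,\infty)$, the loss per observed coordinate can be made arbitrarily small, \emph{whatever the matrix $S$}. For every $\eps>0$ there is a degree $K=K(a,b,\eps)$ such that, for all $d$, $n$ and $S$, some polynomial map $P$ of degree at most $K$ satisfies
\[
\E\,\bigl|\,\E[Z\mid X]-P(X)\,\bigr|^{2}\;\le\;\eps d .
\]
The same holds for the likelihood scores of the shapes (Theorem~\ref{thm:main}). For fixed $a,b,\eps$, this gives a deterministic polynomial-time algorithm. It also shows that polynomial Stein equations of bounded degree retain the Fisher information on shapes and scales, up to $\eps d$ in trace. These statements concern data drawn from the model, and this matters: at a prescribed point, the log-density and the shape scores are NP-hard to approximate for every shape below one (Theorem~\ref{thm:hard}). The degree $K$ is not explicit, and we do not claim that it is small enough for practical use.

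Sections~\ref{sec:mggc} and~\ref{sec:lowdeg} give the background on MGGC and on posterior means. Section~\ref{sec:smooth} proves a dimension-free approximation theorem for slightly perturbed factors. It holds for every self-decomposable factor law with an exponential moment. Section~\ref{sec:main} removes the perturbation in the Gamma case. Section~\ref{sec:appli} contains the algorithm, its statistical consequences and the hardness result.

% =====================================================================
\section{Background on MGGC}
\label{sec:mggc}
% =====================================================================

We refer to \citet{Bondesson1992,Bondesson2009} for generalized Gamma convolutions and their multivariate version. \citet{LavernyEtAl2021} approximate MGGC densities in a tensorised Laguerre basis, whose size is exponential in $d$. \citet{Laverny2022} reaches high dimension through random projections. \citet{GoninEtAl2026} use a kernel Stein discrepancy and obtain consistency and asymptotic normality in fixed dimension. To our knowledge, no comparison of such methods with the likelihood is known uniformly in the dimension.

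\subsection{The model and its Stein operator}

\begin{definition}[Finite Gamma convolution]
\label{def:model}
Let $Z_j\sim\Gamma(\alpha_j,1)$, $1\le j\le n$, be independent, and let $S\in\R^{d\times n}$ have columns $s_1,\dots,s_n$. We set $X=SZ$. If $S$ has nonnegative entries, then $X$ belongs to the class $\mathcal G_{d,n}$ and has Thorin measure $\nu=\sum_j\alpha_j\delta_{s_j}$. We allow entries of both signs.
\end{definition}

Let $E\sim\mathrm{Exp}(1)$ be independent of $Z$. The operator of \citet[Theorem~4.2]{GoninEtAl2026} is
\begin{equation}
(\mathcal T_\nu f)(x)=\ip{x}{f(x)}-\sum_{j=1}^n\alpha_j\,\E\ip{s_j}{f(x+Es_j)} .
\label{eq:stein}
\end{equation}
The identity $\E[Z_jh(Z_j)]=\alpha_j\E h(Z_j+E)$ gives $\E(\mathcal T_\nu f)(X)=0$ for every polynomial vector field $f$.

\subsection{Self-decomposability}

A real random variable $U$ is \emph{self-decomposable} if, for every $w\in[0,1]$, it has the law of $wU+U_w$ for some $U_w$ independent of $U$. Such laws are infinitely divisible \citep[Section~15]{Sato1999}. The associated semigroup is a basic tool of Stein's method \citep{ArrasHoudre2019}, and for $X$ its generator is $-\mathcal T_\nu\nabla$. For the Gamma law the decomposition is classical and explicit; see \citet{Walker2000}.

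\begin{proposition}[Poisson form of the decomposition]
\label{prop:coupling}
Let $U\sim\Gamma(\alpha,1)$ and $c\in(0,1)$. Independently of $U$, draw $N$ with
\[
\mathbb P(N=k)=\frac{\Gamma(\alpha+k)}{\Gamma(\alpha)\,k!}\,c^{\alpha}(1-c)^k,\qquad k\ge0,
\]
and then $Y\sim\Gamma(N,1)$, with $Y=0$ if $N=0$. Then $U^+=c(U+Y)$ has law $\Gamma(\alpha,1)$. Given $U^+$, the variable $N$ is Poisson with mean $(1/c-1)U^+$.
\end{proposition}

\begin{proof}
Put $t=1/c-1$. The joint density of $(U^+,N)$ at $(z,k)$ is
\[
\mathbb P(N=k)\,\frac{z^{\alpha+k-1}e^{-z/c}}{\Gamma(\alpha+k)\,c^{\alpha+k}}
=\frac{z^{\alpha-1}e^{-z}}{\Gamma(\alpha)}\cdot\frac{(tz)^ke^{-tz}}{k!}.\qedhere
\]
\end{proof}

% =====================================================================
\section{Background on posterior means and low-degree polynomials}
\label{sec:lowdeg}
% =====================================================================

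Computing $\E[Z\mid SZ]$ is Bayesian linear regression with a product prior. The efficient methods known to us need one of three assumptions. The prior may be log-concave, and then sampling algorithms apply \citep{LovaszVempala2006}. The design may satisfy mean-field conditions \citep{MukherjeeSen2022}. Or the design may be random, and then message passing is optimal outside a \emph{hard phase} which depends on the prior \citep{BarbierEtAl2019}. Even for Gaussian designs, convex penalties fall short of the best known efficient estimators unless a log-concavity condition holds \citep{CelentanoMontanari2022}.

\citet{SchrammWein2022} proposed the error of the best polynomial of low degree as a measure of computational difficulty in estimation. For rank-one matrix estimation, \citet{MontanariWein2022} showed that polynomials of bounded degree perform as message passing does. Our result is an upper bound in this framework, with no assumption on the design.

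\begin{definition}[Polynomial projection]
We write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm and $\Pi_K$ for the orthogonal projection onto the polynomials in $X$ of degree at most $K$. For $F\in L^2$ and a $\sigma$-field or random vector $\mathcal H$, we set
\[
\Delta(F;\mathcal H)=\bigl\|\E[F\mid\mathcal H]-\E F\bigr\| .
\]
\end{definition}

The quantity $\Delta(F;\mathcal H)$ is a seminorm in $F$ and increases with $\mathcal H$. For centred $F$, the excess of the best polynomial risk over the Bayes risk is
\begin{equation}
\|F-\Pi_KF\|^2-\|F-\E[F\mid X]\|^2=\|\E[F\mid X]-\Pi_KF\|^2=\Delta(F;X)^2-\|\Pi_KF\|^2 .
\label{eq:pyth}
\end{equation}
Mutual information is denoted by $I(\cdot\,;\cdot)$ and is measured in nats.

% =====================================================================
\section{Polynomial approximation for self-decomposable factors}
\label{sec:smooth}
% =====================================================================

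In this section we compare polynomials in $X$ with arbitrary functions of a slightly perturbed observation.

\subsection{A band-limited perturbation}

Let $\sinc u=\sin(u)/u$, and let $\kappa$ be the probability density proportional to
\[
\sinc^6(u)+\sinc^6(u-\pi/2).
\]
Since $\sin^6+\cos^6\ge1/4$, the density $\kappa$ lies between two positive multiples of $(1+|u|)^{-6}$. The Fourier transform of $\sinc^6$ is a multiple of the sixfold convolution of the indicator of $[-1,1]$. Hence the characteristic function of $\kappa$ is of class $C^4$ and vanishes outside $[-6,6]$.

\begin{definition}[Perturbed observation]
\label{def:V}
For $\tau>0$, let $\eta_1/\tau,\dots,\eta_n/\tau$ be independent with density $\kappa$, and independent of $Z$. We set $V=S(Z+\eta)$.
\end{definition}

\subsection{A dimension-free approximation theorem}

\begin{theorem}[Polynomial approximation after smoothing]
\label{thm:smooth}
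Let $X=SZ$, where the $Z_j$ are independent and satisfy one of the following assumptions:
\begin{enumerate}[label=(A\arabic*)]
\item $Z_j\sim\Gamma(\alpha_j,1)$, with $\alpha_j\in[a,b]\subset(0,\infty)$;
\item the $Z_j$ have a common self-decomposable law $\mu$, and $\E e^{\lambda|Z_1|}<\infty$ for some $\lambda>0$.
\end{enumerate}
For every $\tau>0$ there is $\theta<1$, depending only on $\tau$ and on $(a,b)$ or $\mu$, such that for all $d,n,S,K$ and all $f$ with $f(V)\in L^2$,
\begin{equation}
\bigl\|(1-\Pi_K)\,\E[f(V)\mid X]\bigr\|\le\theta^{K+1}\|f(V)\| .
\label{eq:smooth}
\end{equation}
Consequently, every centred square-integrable function $F$ of $Z$ satisfies
\begin{equation}
\|\Pi_KF\|\;\ge\;\Delta(F;V)-\theta^{K+1}\Delta(F;X).
\label{eq:dominate}
\end{equation}
\end{theorem}

\begin{remark}[Origin of the argument]
We join the smoothing operator to a trivial operator by a path that stays contractive for complex values of its parameter. The tensorisation step is that of maximal correlation \citep{Witsenhausen1975}. Summing a Taylor series through a map of the disc onto a neighbourhood of $[0,1]$ is the device of \citet{Barvinok2016} for partition functions.
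\end{remark}

\begin{proof}
Function spaces are complex in this proof. Under (A1) we take $\lambda=1/2$, and all bounds are uniform in $\alpha\in[a,b]$.

\smallskip\noindent\textbf{Step 1: an analytic family of operators for one factor.}
Let $U$ be one factor, with law $\mu$ and characteristic function $\varphi$. As $U$ is infinitely divisible, $\varphi$ is holomorphic and has no zero in the strip $|\Im t|<\lambda$ \citep[Theorem~25.17]{Sato1999}. Let $\chi$ be the characteristic function of $\eta_1$. It is supported in $[-\Omega,\Omega]$, where $\Omega=6/\tau$. The density $r$ of $U+\eta_1$ satisfies $r(u)\ge c_0(1+|u|)^{-6}$ for some $c_0>0$, because $1+|u-U|\le(1+|u|)(1+|U|)$.

For $w$ in the rectangle $R=\{|\Re w|<2,\ |\Im w|<\lambda/(4\Omega)\}$, set
\[
m_w(t)=\chi(t)\frac{\varphi(t)}{\varphi(wt)},\qquad
k_w(z,u)=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{\im t(wz-u)}m_w(t)\,\dd t,
\]
with $m_w(t)=0$ for $|t|\ge\Omega$. The functions $m_w$ are bounded in $C^4(\R)$ uniformly on $R$. Four integrations by parts therefore give
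\begin{equation}
|k_w(z,u)|\le C\,(1+|z|)^4e^{\lambda|z|/4}\,(1+|u|)^{-4}.
\label{eq:kernel}
\end{equation}
Define $T_wh(z)=\int k_w(z,u)h(u)\,\dd u$. By \eqref{eq:kernel},
\[
\iint\frac{|k_w(z,u)|^2}{r(u)}\,\dd u\,\mu(\dd z)<\infty ,
\]
with an integrable bound that does not depend on $w$. So $T_w\colon L^2(r)\to L^2(\mu)$ is a Hilbert--Schmidt operator, holomorphic in $w\in R$. By Fourier inversion,
\begin{equation}
T_w[e^{\im t\,\cdot}](z)=m_w(t)\,e^{\im twz},\qquad t\in\R .
\label{eq:exp}
\end{equation}

\smallskip\noindent\textbf{Step 2: contraction near $[0,1]$.}
Let $w\in[0,1]$. By self-decomposability, $m_w$ is the characteristic function of $U_w+\eta_1$. Thus $k_w(z,\cdot)$ is the density of $wz+U_w+\eta_1$, which is positive everywhere, and
\[
T_wh(U)=\E[h(wU+U_w+\eta_1)\mid U],\qquad wU+U_w+\eta_1\sim r .
\]
In particular $T_w1=1$ and $\int T_wh\,\dd\mu=\int hr$. These two identities extend to all $w\in R$ by analyticity. Hence $T_w$ is the orthogonal sum of the identity on constants and of an operator $T_w^0$ between the spaces of centred functions.

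For $w\in[0,1]$ we have $\|T_w^0\|<1$. Indeed, $T_w^0$ is a compact contraction. If its norm were $1$, it would be attained at some centred $h\ne0$. The conditional variance of $h(wU+U_w+\eta_1)$ given $U$ would then vanish. As $k_w>0$, the function $h$ would be constant almost everywhere, a contradiction.

The norm $\|T_w^0\|$ is continuous in $w$. Under (A1) it is jointly continuous in $(w,\alpha)$. To see this, let $q_\alpha$ be the Gamma density. Then $\|T_w^0\|$ is the norm, between unweighted $L^2$ spaces, of the operator with kernel $\sqrt{q_\alpha(z)}\,(k_w(z,u)-r(u))/\sqrt{r(u)}$. This kernel is continuous in $(w,\alpha)$ with values in $L^2(\dd z\,\dd u)$, by \eqref{eq:kernel} and dominated convergence.

By compactness, there is an open rectangle $D$, with $[0,1]\subset D\subset R$, such that $\|T_w\|\le1$ for all $w\in D$ and for every admissible factor law.

\smallskip\noindent\textbf{Step 3: tensorisation.}
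Let $\mathbf T_w$ be the tensor product of the $n$ operators attached to $Z_1,\dots,Z_n$. It is a contraction for $w\in D$. Hence
\[
G(w)=\bigl(\mathbf T_w(f\circ S)\bigr)(Z)
\]
is a holomorphic map from $D$ to $L^2(\mathbb P)$, with $\|G(w)\|\le\|f(V)\|$. Moreover,
\[
G(1)=\E[f(V)\mid Z]=\E[f(V)\mid X].
\]
Trigonometric polynomials are dense in $L^2$ of the law of $V$. It is therefore enough to prove \eqref{eq:smooth} for a finite sum $f(v)=\sum_tc_te^{\im\ip tv}$. In that case \eqref{eq:exp} gives
\[
G(w)=\sum_tc_t\Bigl(\prod_{j=1}^nm^{(j)}_w(\ip t{s_j})\Bigr)e^{\im w\ip tX},
\]
where $m_w^{(j)}$ is the function $m_w$ of the factor $Z_j$. The $k$-th Taylor coefficient of $G$ at $0$ is thus a polynomial in $X$ of degree at most $k$. So $(1-\Pi_K)G$ has a zero of order at least $K+1$ at $0$.

\smallskip\noindent\textbf{Step 4: conclusion.}
Let $\omega$ map the unit disc conformally onto $D$, with $\omega(0)=0$, and put $\theta=|\omega^{-1}(1)|<1$. The Schwarz lemma, applied to the scalar products of $(1-\Pi_K)G\circ\omega$ with unit vectors, gives \eqref{eq:smooth}.

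For \eqref{eq:dominate}, take $f(V)=\E[F\mid V]$ and $H=\E[f(V)\mid X]=\E[f(V)\mid Z]$. Then
\begin{align*}
\Delta(F;V)^2=\E[FH]&=\E[(\Pi_KF)\,H]+\E\bigl[\E[F\mid X]\,(1-\Pi_K)H\bigr]\\
&\le\bigl(\|\Pi_KF\|+\theta^{K+1}\Delta(F;X)\bigr)\,\Delta(F;V).\qedhere
\end{align*}
\end{proof}

% =====================================================================
\section{Polynomial approximation of posterior means for MGGC}
\label{sec:main}
% =====================================================================

We now assume (A1) and show that little is lost by observing $V$ instead of $X$. Closeness in total variation cannot be used, since the laws of $Z$ and $Z+\eta$ are nearly singular when $n$ is large. We use an information bound instead, together with a second application of self-decomposability.

\subsection{Information carried by $d$ linear observations}

For $u\in\R$, write $O_j(u)=us_j+\sum_{k\ne j}Z_ks_k$. This is the observation obtained when the $j$-th factor is replaced by $u$.

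\begin{lemma}[Bounds of order $d$]
\label{lem:rank}
Assume (A1). There are a constant $C_0$ and a function $\delta$ with $\delta(\tau)\to0$ as $\tau\to0$, both depending only on $(a,b)$, such that the following holds for all $d,n,S$.
\begin{enumerate}[label=(\roman*)]
\item There are numbers $\ell_j\ge0$ with $\sum_j\ell_j\le C_0d$ and
\[
\Delta\bigl(h(U);O_j(U)\bigr)^2\le\ell_j\,\|h(U)\|^2
\]
whenever $h(U)\in L^2$, and $U$ is independent of $(Z_k)_{k\ne j}$ and has the law of $\gamma Z_j$ for some $\gamma\in[1,2]$.
\item $I(\eta;V)\le\delta(\tau)\,d$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Theoretical guarantee}

For a function $g$ on $(0,\infty)$, set $\|g\|_*^2=2\int_0^\infty g(z)^2(z^{a-1}+z^{b-1})e^{-z}\,\dd z$. Since $\Gamma(\alpha)\ge1/2$ for all $\alpha>0$, we have $\|g(Z_j)\|\le\|g\|_*$. This norm is finite for $g(z)=z$ and for $g(z)=\log z$.

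\begin{theorem}[Bounded degree suffices]
\label{thm:main}
Let $0<a\le b<\infty$, let $\|g\|_*<\infty$ and let $\eps>0$. There is an integer $K=K(a,b,g,\eps)$ such that, for all $d,n\ge1$, all $S\in\R^{d\times n}$ and all $\alpha\in[a,b]^n$, the Gamma convolution $X=SZ$ satisfies
\begin{equation}
\sum_{j=1}^n\bigl\|\E[g(Z_j)\mid X]-\Pi_K\,g(Z_j)\bigr\|^2\;\le\;\eps\,d .
\label{eq:main}
\end{equation}
\end{theorem}

\paragraph{Scope.}
The bound concerns the sum over the factors, and not each factor separately. The scale $d$ is the natural one. Indeed, $\sum_j\Delta(g(Z_j);X)^2\le C_0\|g\|_*^2d$ by Lemma~\ref{lem:rank}, and both sides of \eqref{eq:main} add up over independent blocks.

\begin{proof}
Fix $\xi\in(0,1)$. We choose successively a number $c$, a function $\psi$, the level $\tau$ and the degree $K$. None of them will depend on $d$, $n$, $S$ or $\alpha$.

\smallskip\noindent\textbf{Step 1: a second copy of the model.}
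Let $c\in[1/2,1)$. Apply Proposition~\ref{prop:coupling} to each factor, with pairs $(N_j,Y_j)$ that are independent of each other and of $(Z,\eta)$. Set
\[
Z^+=c(Z+Y),\qquad X^+=SZ^+,\qquad V^+=X^++cS\eta=c(V+SY).
\]
The pair $(Z^+,X^+)$ has the law of $(Z,X)$, and $\|Z_j^+-Z_j\|^2=2\alpha_j(1-c)$. Bounded Lipschitz functions are dense for $\|\cdot\|_*$. We can therefore fix $c$ so that
\begin{equation}
\|g(Z_j^+)-g(Z_j)\|\le\xi\qquad\text{for all }j .
\label{eq:c}
\end{equation}

Put $t=1/c-1$. For a finitely supported function $\psi$ on the nonnegative integers,
\[
\E[\psi(N_j)\mid Z_j^+]=\Psi(Z_j^+),\qquad\Psi(z)=e^{-tz}\sum_k\psi(k)\frac{(tz)^k}{k!}.
\]
The functions $\Psi$ so obtained are the products of $e^{-tz}$ with polynomials. They are dense for $\|\cdot\|_*$, because polynomials are dense in $L^2$ of any measure with an exponential moment. We fix $\psi$ so that
\begin{equation}
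\|g-\Psi\|_*\le\xi .
\label{eq:psi}
\end{equation}

\smallskip\noindent\textbf{Step 2: revealing the counts one at a time.}
Write $N_{<j}=(N_1,\dots,N_{j-1})$, and define
\[
\mathcal F_j=\sigma(X^+,V^+,N_{<j}),\qquad\mathcal H_j=\sigma(V^+,N_{<j}),\qquad I_j=I(N_j;X^+\mid V^+,N_{<j}).
\]
The vector $X^+$ is a function of $(V^+,\eta)$, and $(N,Y)$ is independent of $(V,\eta)$. The chain rule and Lemma~\ref{lem:rank}(ii) give
\begin{equation}
\sum_jI_j=I(N;X^+\mid V^+)\le I(N;\eta\mid V^+)\le I(\eta;V^+,N,Y)=I(\eta;V)\le\delta(\tau)d .
\label{eq:chain}
\end{equation}
Both $\mathcal F_j$ and $\mathcal H_j$ are contained in $\sigma(Z^+,\eta,N_{<j})$. Given this last $\sigma$-field, $\psi(N_j)$ has mean $\Psi(Z_j^+)$. Pinsker's inequality, applied to the two conditional laws of $N_j$, then yields
\begin{equation}
\bigl\|\E[\Psi(Z_j^+)\mid\mathcal F_j]-\E[\Psi(Z_j^+)\mid\mathcal H_j]\bigr\|
=\bigl\|\E[\psi(N_j)\mid\mathcal F_j]-\E[\psi(N_j)\mid\mathcal H_j]\bigr\|
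\le\|\psi\|_\infty\sqrt{2I_j}.
\label{eq:pinsker}
\end{equation}

\smallskip\noindent\textbf{Step 3: comparison of $X$ and $V$.}
Let $U=Z_j+Y_j$, which has the law of $Z_j/c$. The variables that generate $\mathcal F_j$ are functions of $O_j(U)$ and of $(\eta,(N_k,Y_k)_{k\ne j})$. The latter family is independent of $(Z,Y_j)$. So, for any square-integrable function $F$ of $(Z_j,Y_j)$, Lemma~\ref{lem:rank}(i) gives
\begin{equation}
\Delta(F;\mathcal H_j)\le\Delta(F;\mathcal F_j)\le\Delta\bigl(F;O_j(U)\bigr)=\Delta\bigl(\E[F\mid U];O_j(U)\bigr)\le\sqrt{\ell_j}\,\|F\| .
\label{eq:local}
\end{equation}
We use \eqref{eq:local} on the differences appearing in \eqref{eq:c} and \eqref{eq:psi}. Together with \eqref{eq:pinsker}, this gives
\begin{align*}
\Delta(g(Z_j);X)=\Delta(g(Z_j^+);X^+)
&\le\Delta(\Psi(Z_j^+);\mathcal F_j)+\xi\sqrt{\ell_j}\\
&\le\Delta(\Psi(Z_j^+);\mathcal H_j)+\xi\sqrt{\ell_j}+\|\psi\|_\infty\sqrt{2I_j}\\
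&\le\Delta(g(Z_j);\mathcal H_j)+3\xi\sqrt{\ell_j}+\|\psi\|_\infty\sqrt{2I_j}.
\end{align*}
Finally, $\mathcal H_j\subset\sigma(V,N,Y)$, and $(N,Y)$ is independent of $(Z,V)$. Therefore
\begin{equation}
\Delta(g(Z_j);X)\le\Delta(g(Z_j);V)+3\xi\sqrt{\ell_j}+\|\psi\|_\infty\sqrt{2I_j}.
\label{eq:XV}
\end{equation}

\smallskip\noindent\textbf{Step 4: conclusion.}
Fix $\tau$ with $2\|\psi\|_\infty^2\delta(\tau)\le C_0\xi^2$. Let $\theta$ be given by Theorem~\ref{thm:smooth}, and fix $K$ with $\theta^{K+1}\|g\|_*\le\xi$. Put $F_j=g(Z_j)-\E g(Z_j)$ and $u_j=\Delta(F_j;X)$. Lemma~\ref{lem:rank}(i) gives $u_j\le\sqrt{\ell_j}\|g\|_*$. By \eqref{eq:dominate} and \eqref{eq:XV},
\[
0\le u_j-\|\Pi_KF_j\|\le4\xi\sqrt{\ell_j}+\|\psi\|_\infty\sqrt{2I_j}.
\]
By \eqref{eq:pyth}, the Cauchy--Schwarz inequality and \eqref{eq:chain}, the left side of \eqref{eq:main} is at most
\[
\sum_j2u_j\bigl(u_j-\|\Pi_KF_j\|\bigr)
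\le2\|g\|_*\Bigl(4\xi C_0d+\|\psi\|_\infty\sqrt{2C_0\delta(\tau)}\;d\Bigr)
\le10\,C_0\|g\|_*\,\xi\,d .
\]
Taking $\xi$ small enough proves the theorem.
\end{proof}

\begin{remark}[Role of self-decomposability]
Step 2 uses side information in the manner of \citet{Montanari2008}. In general, such side information changes the problem. Here Proposition~\ref{prop:coupling} allows the observer to simulate it without knowing $Z$.

Infinite divisibility alone would not suffice. Take Poisson factors of mean one, $d=1$, and $s_1,\dots,s_n$ linearly independent over $\mathbb Q$. Then $X$ determines $Z$, whereas Bessel's inequality gives $\sum_j\Var(\Pi_KZ_j)\le K$. For $g(z)=z$, the left side of \eqref{eq:main} is then at least $n-K$.
\end{remark}

% =====================================================================
\section{Algorithmic applications}
\label{sec:appli}
% =====================================================================

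\subsection{Computation from the Stein operator}

In this subsection and the next, $S$ has rank $d$. This can be arranged by deleting rows.

\begin{proposition}[Algorithmic complexity]
\label{prop:algo}
Fix $K$. For rational $\alpha$ and $S$, the coefficients of $\Pi_K(Z_j-\alpha_j)$ and of $\Pi_K(\log Z_j-\E\log Z_j)$, $1\le j\le n$, can be computed exactly in deterministic polynomial time.
\end{proposition}

\begin{proof}
The Stein identity for $f(x)=x^\beta e_i$, where $\beta$ is a multi-index, reads
\[
\E X^{\beta+e_i}=\sum_j\alpha_jS_{ij}\,\E(X+Es_j)^\beta .
\]
This recursion gives the moments of $X$ up to order $2K$, of which there are at most $(d+1)^{2K}$. They form the Gram matrix of the monomials of degree at most $K$, which is invertible because $X$ has a density.

The same recursion gives the moments of $O_j(0)$. To obtain the right-hand sides of the normal equations, expand $X^\beta=(O_j(0)+Z_js_j)^\beta$ and use
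\[
\Cov(Z_j,Z_j^k)=k\,(\alpha_j)_k,\qquad\Cov(\log Z_j,Z_j^k)=\frac{\dd}{\dd\alpha_j}(\alpha_j)_k,
\]
where $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. It remains to solve rational linear systems of polynomial size.
\end{proof}

With Theorem~\ref{thm:main}, this gives, for fixed $a,b,\eps$, a polynomial-time estimator of $Z$ whose quadratic risk exceeds the Bayes risk by at most $\eps d$.

\subsection{Comparison with the likelihood}

Regard the directions of the atoms as known. The parameters are then the $n$ shapes and the $n$ logarithmic scales $\lambda_j$, where $s_j$ is replaced by $e^{\lambda_j}s_j$. By Fisher's identity, the scores of $X$ are
\[
\E[\log Z_j\mid X]-\E\log Z_j\qquad\text{and}\qquad\E[Z_j\mid X]-\alpha_j .
\]
Let $\mathcal I$ be their covariance matrix, which is the Fisher information. Let $\mathcal I_K$ be the covariance matrix of their images under $\Pi_K$. Then $\mathcal I_K=J^\top\Lambda^{-1}J$, where $\Lambda$ is the covariance matrix of the nonconstant monomials of degree at most $K$ and $J$ is the Jacobian of their means. This is the information of the optimally weighted moment equations of degree $K$ \citep{Hansen1982}.

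\begin{corollary}[Information retained by polynomial Stein equations]
For all $0<a\le b<\infty$ and $\eps>0$, there is $K\ge1$ such that, for all $d,n,S$ and $\alpha\in[a,b]^n$,
\[
\mathcal I-\mathcal I_K\succeq0,\qquad\operatorname{tr}(\mathcal I-\mathcal I_K)\le\eps d .
\]
Each projected score equals $(\mathcal T_\nu f)(X)$ for some $f$ in the reproducing kernel Hilbert space of the kernel $(1+\ip xy)^{K-1}I_d$.
\end{corollary}

\begin{proof}
The matrix $\mathcal I-\mathcal I_K$ is the covariance matrix of the residuals. Apply Theorem~\ref{thm:main} to $g(z)=\log z$ and to $g(z)=z$, with $\eps/2$.

If $P$ is homogeneous of degree $k\ge1$, then \eqref{eq:stein} shows that $\mathcal T_\nu\nabla P-kP$ has degree less than $k$. By induction, every polynomial of degree at most $K$ is the sum of a constant and of some $\mathcal T_\nu f$ with $\deg f\le K-1$. By the Stein identity, the constant is the mean of the polynomial, which is zero for a projected score.
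\end{proof}

\subsection{Large shapes and Gaussian noise}

\begin{corollary}[Regression with an arbitrary design]
\label{cor:reg}
For all $a,\eps>0$ there is $K$ with the following property. Let $X=SZ+W$, where $S\in\R^{d\times n}$ is arbitrary, the $Z_j\sim\Gamma(\alpha_j,1)$ are independent with $\alpha_j\ge a$, and $W$ is either $0$ or an independent $\mathcal N(0,\Sigma)$ vector with $\Sigma$ nonsingular. Then
\[
\sum_{j=1}^n\frac1{\alpha_j}\bigl\|\E[Z_j\mid X]-\Pi_KZ_j\bigr\|^2\le\eps d .
\]
\end{corollary}

\begin{proof}
Suppose first that $W=0$. Split $Z_j$ into $m_j=\lfloor\alpha_j/a\rfloor$ independent pieces of equal shape, which lies in $[a,2a]$. By the Cauchy--Schwarz inequality, the squared residual of $Z_j$ is at most $m_j$ times the sum of the squared residuals of its pieces. Since $m_j/\alpha_j\le1/a$, Theorem~\ref{thm:main} with accuracy $a\eps$ gives the claim.

In the Gaussian case, replace $W$ by $\Sigma^{1/2}(\Gamma_m-m\mathbf 1)/\sqrt m$, where $\Gamma_m$ has independent $\Gamma(m,1)$ coordinates. For $m\ge a$, the resulting vector $X_m$ is a translate of a model already covered. As $m\to\infty$, the pair $(Z,X_m)$ converges to $(Z,X)$ in law and in moments. The polynomial risks converge, because the limiting Gram matrix is invertible. Bounded continuous estimators are dense in $L^2$, so the upper limit of the Bayes risks is at most the Bayes risk of the limit. We conclude with \eqref{eq:pyth}.
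\end{proof}

The normal-gamma shrinkage prior of \citet{GriffinBrown2010} is the law of a difference of two independent Gamma variables. Corollary~\ref{cor:reg} therefore applies to linear regression under this prior, with fixed hyperparameters, for every design and every noise level.

\subsection{Hardness at a prescribed point}

If all shapes are at least one, the density at a given point is the integral of a log-concave function, and the algorithms of \citet{LovaszVempala2006} apply. Below one, the averaging over $X$ in our algorithmic guarantee cannot be dropped unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[NP-hardness for every shape below one]
\label{thm:hard}
Fix $\alpha\in(0,1)$ and give this shape to all factors. There is $\eps_0>0$ for which both problems below are NP-hard. The input is a matrix $S\in\{0,1\}^{d\times n}$ and a point $x\in\{1,3\}^d$, near which the density $p$ of $X$ is positive and the requested quantities are continuous.
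\begin{enumerate}[label=(\roman*)]
\item Compute $\log p(x)$ with error at most $\eps_0d$.
\item Compute the vector $(\E[\log Z_j\mid X=x])_{j\le n}$ with squared Euclidean error at most $\eps_0d$.
\end{enumerate}
\end{theorem}

\begin{proof}
There is $\eps_1>0$ such that approximating the size $\mathrm{MC}$ of a maximum cut in a $3$-regular graph with $m$ vertices, with error at most $\eps_1m$, is NP-hard \citep{BermanKarpinski1999}. Fix an integer $M$ for which $\beta=M(1-\alpha)$ satisfies $\beta\ge1$ and $2+\log(2\beta/\alpha)\le\beta\eps_1/10$.

\smallskip\noindent\textbf{Step 1: the instance.}
Take two factors $U_v,\bar U_v$ for each vertex $v$. Take two factors $W_{e,i},W'_{e,i}$ for each edge $e=vw$ and each $i\le M$. The coordinates of $X$, and their values at $x$, are
\[
U_v+\bar U_v=1,\qquad W_{e,i}+\bar U_v+U_w=3,\qquad W'_{e,i}+U_v+\bar U_w=3 .
\]
Thus $d=m+3Mm\le4Mm$. The fibre over $x$ is parametrised by $u=(U_v)\in[0,1]^m$, with $W_{e,i}=2+u_v-u_w$ and $W'_{e,i}=2-u_v+u_w$. These values lie in $[1,3]$. The substitution $U_v=x_vu_v$ then shows that the requested quantities are continuous near $x$.

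The map from $Z$ to $((U_v),X)$ has Jacobian one, and the sum of all factors is constant on the fibre. Hence
\[
p(x)=A^m\,\E e^{\beta H(B)},\qquad H(u)=-\sum_{e=vw}\log\Bigl(1-\frac{(u_v-u_w)^2}4\Bigr),
\]
where $B$ has independent $\mathrm{Beta}(\alpha,\alpha)$ coordinates and $A>0$ depends only on $(\alpha,M)$. Given $X=x$, the law of $u$ is that of $B$ tilted by $e^{\beta H}$.

\smallskip\noindent\textbf{Step 2: relation with the maximum cut.}
The function $H$ is convex, so its maximum over the cube is attained at a vertex. This maximum is $H^*=\log(4/3)\,\mathrm{MC}$. The partial derivatives of $H$ are bounded by $2$ in absolute value, and the Beta density is at least $\alpha/2$. Restricting the expectation to the cube of side $1/\beta$ at a maximising vertex gives
\[
\log\E e^{\beta H(B)}\ge\beta H^*-m\bigl(2+\log(2\beta/\alpha)\bigr).
\]
The left side is convex in $\beta$ and vanishes at $\beta=0$. Therefore
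\[
H^*-\frac{\eps_1m}{10}\le\frac{\log p(x)-m\log A}{\beta}\le\E[H(u)\mid X=x]\le H^* .
\]

\smallskip\noindent\textbf{Step 3: the reduction.}
A solution of (i) gives the second member of this chain with error at most $4m\eps_0/(1-\alpha)$. On the fibre,
\[
\sum_{e,i}(\log W_{e,i}+\log W'_{e,i})=M\Bigl(\frac{3m}2\log4-H(u)\Bigr).
\]
By the Cauchy--Schwarz inequality, a solution of (ii) thus gives the third member with error at most $4m\sqrt{\eps_0}$. For small $\eps_0$, both errors are at most $\eps_1m/10$. In either case we obtain $\mathrm{MC}$ with error at most $\eps_1m/(5\log(4/3))<\eps_1m$.
\end{proof}

% =====================================================================
% =====================================================================
\appendix
\refstepcounter{section}
\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:rank} (bounds of order $d$)}
% =====================================================================

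\noindent\textbf{Step 1: random leverage scores.}
Write $Z_k=B_kG_k$, where all the variables $B_k\sim\mathrm{Beta}(\alpha_k,3)$ and $G_k\sim\Gamma(\alpha_k+3,1)$ are independent. Set
\[
\sigma_j=\min\Bigl\{\sum_{k\ne j}v_k^2\;:\;\sum_{k\ne j}v_kB_ks_k=s_j\Bigr\}\in[0,\infty],
\]
with $\min\emptyset=\infty$. We bound these quantities by a leave-one-out argument, as in \citet{CohenEtAl2015}.

Let $A=S\operatorname{diag}(B)$. The $j$-th diagonal entry of the orthogonal projection onto the row space of $A$ is
\[
\min\{|v|^2:Av=Ae_j\}=\frac{B_j^2\sigma_j}{1+B_j^2\sigma_j}\ge\frac{B_j^2}2\min(1,\sigma_j),
\]
where the ratio equals $1$ if $\sigma_j=\infty$. These entries sum to at most $d$, and $B_j$ is independent of $\sigma_j$. Hence
\begin{equation}
\sum_j\E\min(1,\sigma_j)\le C_1d,\qquad C_1=\frac{2(a+3)(a+4)}{a(a+1)} .
\label{eq:lev}
\end{equation}

Now fix $j$ and condition on $(B_k)_{k\ne j}$. Suppose that $\sigma_j<\infty$, and let $v$ be the minimiser in its definition. Then
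\[
O_j(u)=\sum_{k\ne j}B_ks_k\,(G_k+uv_k)
\]
is a function of $G+uv$, where $G=(G_k)_{k\ne j}$. The density $q$ of $G$ has a square root of class $C^1$ on $\R^{n-1}$. Its Fisher information in the direction $v$ is
\begin{equation}
\E\ip v{\nabla\log q(G)}^2=\sum_{k\ne j}\frac{v_k^2}{\alpha_k+1}\le\sigma_j .
\label{eq:fisher}
\end{equation}

\smallskip\noindent\textbf{Step 2: proof of (i).}
We first recall a Poincar\'e inequality. If $U_0\sim\Gamma(\alpha,1)$ with $\alpha\le1$, then its survival function is at most its density. For $m$ of class $C^1$ with $m$ and $m'$ bounded, integration by parts gives
\[
\|m(U_0)-m(0)\|^2\le2\,\|m(U_0)-m(0)\|\,\|m'(U_0)\| ,
\]
so that $\Var m(U_0)\le4\|m'(U_0)\|^2$. The variable $Z_j$ is a sum of at most $\lceil b\rceil$ independent variables of this kind. By tensorisation and scaling,
\[
\Var m(U)\le C_2\|m'(U)\|^2,\qquad C_2=16\lceil b\rceil .
\]

We may take $U$ independent of $(B_k,G_k)_{k\ne j}$. For a bounded function $f$, put $m(u)=\E f(G+uv)$. By \eqref{eq:fisher} and the Cauchy--Schwarz inequality, $m'(u)^2\le\sigma_j\,\E f(G+uv)^2$. Thus
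\[
\Cov\bigl(h(U),f(G+Uv)\bigr)^2\le\|h(U)\|^2\Var m(U)\le C_2\sigma_j\|h(U)\|^2\,\|f(G+Uv)\|^2 .
\]
Take the supremum over $f$. Conditionally on $(B_k)_{k\ne j}$, the variance of the conditional mean of $h(U)$ given $O_j(U)$ is therefore at most $C_2\min(1,\sigma_j)\|h(U)\|^2$. This bound is trivial when $\sigma_j\ge1$.

Revealing $(B_k)_{k\ne j}$ can only increase $\Delta$, and these variables are independent of $U$. Hence (i) holds with $\ell_j=C_2\,\E\min(1,\sigma_j)$ and $C_0=C_1C_2$.

\smallskip\noindent\textbf{Step 3: proof of (ii).}
The $\eta_j$ are independent of each other and of $(B_k,G_k)_k$. The chain rule gives
\begin{equation}
I(\eta;V)\le\sum_jI\bigl(\eta_j;V\mid(\eta_k)_{k\ne j}\bigr)\le\sum_jI\bigl(\eta_j;O_j(Z_j+\eta_j)\mid(B_k)_{k\ne j}\bigr).
\label{eq:split}
\end{equation}
We bound the $j$-th information in two ways, for fixed $(B_k)_{k\ne j}$.

First, $Z_j$ is the sum of a variable $U_a\sim\Gamma(a,1)$ and of an independent variable. By data processing, the information is at most
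\[
\delta_0(\tau)=I(\eta_1;U_a+\eta_1)=\mathsf h(U_a+\eta_1)-\mathsf h(U_a),
\]
where $\mathsf h$ is the differential entropy. Now $\mathsf h(U_a)$ is finite. Moreover, $\mathsf h$ is upper semicontinuous under weak convergence with convergence of second moments, because relative entropy with respect to a Gaussian law is lower semicontinuous. So $\delta_0(\tau)\to0$ as $\tau\to0$.

Second, if $\sigma_j<\infty$, the information is at most $I(\eta_j;G+\eta_jv)$. Write $\eta_j=\tau Q(\zeta)$, where $\zeta$ is standard Gaussian and $Q$ is increasing. The Gaussian logarithmic Sobolev inequality \citep{Gross1975} states that $\operatorname{Ent}(f(\zeta)^2)\le2\E f'(\zeta)^2$. As in \citet{ArasEtAl2019}, we apply it to the likelihood. With \eqref{eq:fisher}, this gives
\[
I(\eta_j;G+\eta_jv)=\int\operatorname{Ent}\bigl(q(y-\tau Q(\zeta)v)\bigr)\,\dd y\le C_3\tau^2\sigma_j,\qquad C_3=\tfrac12\E Q'(\zeta)^2 .
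\]
The constant $C_3$ is finite. Indeed, the two-sided bound on $\kappa$ and the Gaussian Mills ratio give $Q'(x)\le C(1+|x|)(1+|Q(x)|)$, and $\kappa$ has a finite fourth moment.

The $j$-th term of \eqref{eq:split} is thus at most $\max(\delta_0(\tau),C_3\tau^2)\,\E\min(1,\sigma_j)$. By \eqref{eq:lev}, statement (ii) holds with $\delta(\tau)=C_1\max(\delta_0(\tau),C_3\tau^2)$. \qed

\end{document}
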